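\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ec}{\mathbb{E}^{c}}
\newcommand{\Wg}{\mathcal{W}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\gr}{\mathsf{g}}
\newcommand{\bb}{\mathsf{b}}
\allowdisplaybreaks

\title{A Short Proof of the Feynman Rules for\\ Orthogonal Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guillen and Gerken recently introduced Feynman rules for networks with orthogonal weights. Their main theorem says that these rules determine the joint statistics of the preactivations, the neural tangent kernel and its descendants to every order in $1/\mathrm{width}$. We give a short, self-contained proof, including error bounds. Differentiating the network along Gaussian directions in parameter space turns all these statistics into cumulants of one rotation-invariant matrix. Two elementary identities then carry this matrix through a layer: a rotation against an unused neuron handles the nonlinearity, and conservation of inner products handles the weights. The eleven first-order tensor recursions become components of a single formula, and the criticality theorem follows as well.
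\end{abstract}

\section{Introduction}

Orthogonal weight matrices are a common way to keep signals stable in deep networks~\cite{saxe}. The neural tangent kernel (NTK) of an infinitely wide network cannot distinguish them from Gaussian weights~\cite{huang}, so their effect on it has to be sought in corrections in $1/n$, where $n$ is the width. At first order these corrections are described by eleven rank-four tensors $V,D,F,A,B,P,Q,R,S,T,U$~\cite{roberts}.

Guillen and Gerken~\cite{gg} gave Feynman rules for the layer-wise evolution of these tensors and their higher-rank analogues. Their Theorems~4.1 and~4.2 treat order $1/n$, and their Theorem~4.3 asserts that the rules are complete at all orders. At first order they compute $D,F,A,B$ algebraically and compare with the diagrams tensor by tensor. At higher orders they argue for preactivations and extend the argument through a catalogue of twenty cubic vertices. The expansion of non-Gaussian expectations is taken from the effective field theory for Gaussian weights~\cite{roberts,gmg}, without a remainder estimate.

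In this article, we prove the completeness theorem by one induction over layers which never distinguishes between the tensors. It needs no effective action and no inverse kernel. Weingarten functions enter only to put the result into the form used in~\cite{gg}.

\paragraph{Limitations} Our error bounds hold at fixed depth. Ref.~\cite{gg} states no regularity hypotheses, but its rules differentiate the activation arbitrarily often. We therefore work with smooth activations, and treat non-smooth ones in Appendix~\ref{app:rough} when the kernel is invertible. We do not revisit the experiments or the large-depth series of~\cite{gg}.

\medskip
The contributions of this article are:
\begin{itemize}
\item A reduction of the NTK and all its descendants to additional preactivations (Lemma~\ref{lem:colour}). This leaves two cubic vertices and one first-order recursion (Theorem~\ref{thm:first}).
\item A proof of completeness at all orders (Theorem~\ref{thm:main}), which includes the scaling $n^{1-k}$ of the rank-$2k$ vertices and the truncation error.
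\item A derivation of the criticality theorem of~\cite{gg} from the same formulas (Theorem~\ref{thm:crit}).
\end{itemize}

\section{Related work}

The finite-width expansion goes back to Refs.~\cite{yaida,roberts} and was put in diagrammatic form in Refs.~\cite{banta,gmg}. The orthogonal recursion for $V$ is due to Day, Kahn and Roberts~\cite{day}.

For Gaussian weights, Hanin~\cite{hanin} proved an all-order expansion for preactivations and their input derivatives; see also~\cite{celli,nica}. From his work we take the plan of propagating cumulants of neuron averages and Taylor expanding in the covariance. His argument uses that a layer is Gaussian given the previous one, which fails for orthogonal weights. Identity~\eqref{eq:spare} below replaces this property.

Our tools have well-known origins. Writing a contraction as an average over random vectors is the idea of Hutchinson's trace estimator~\cite{hutch}, and Dyer and Gur-Ari~\cite{dyer} treated contracted parameter derivatives as covariances indexed by graphs. Infinitesimal rotations and Gaussian interpolation are standard in Stein's method; for the former see~\cite{stein,meckes}. Recursions obtained from $W^{\top}W\propto\mathbb{I}$ go back to Weingarten~\cite{weingarten} and were developed by Collins and Matsumoto~\cite{cm}. Lemma~\ref{lem:weights} applies this idea to cumulants; related decay estimates appear in~\cite{cs,redelmeier}.

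The closest work is Ref.~\cite{gg}, to which the rules and the statements reproved here are due.

\section{Orthogonal neural networks}

Let $z^{(1)}(x)=W^{(1)}x$ and $z^{(\ell+1)}(x)=W^{(\ell+1)}\sigma(z^{(\ell)}(x))$, where the matrices $W^{(\ell)}/\sqrt{C_W}$ are independent and Haar distributed on $\mathrm{O}(n)$. Each layer also has a trainable bias which is zero at initialization. A parameter $\theta_\nu$ of layer $\ell$ has learning rate $\lambda_\nu=\lambda_W^{(\ell)}/n$ if it is a weight and $\lambda_\nu=\lambda_b^{(\ell)}$ if it is a bias.

We fix finitely many inputs $x_\alpha\in\mathbb{R}^n$ with $|x_\alpha|^2=O(n)$. A function is \emph{tame} if it is smooth and it and all its derivatives grow at most polynomially. We assume that $\sigma$ is tame and that $n$ is large. Implicit constants may depend on everything except $n$.

We use three classical facts.

\emph{Invariant tensors}~\cite{weyl,cs}. For a pairing $\pi$ of $2k$ indices, let $\delta^\pi$ be the corresponding product of Kronecker deltas. An $\mathrm{O}(n)$-invariant tensor of odd rank vanishes, and one of rank $2k$ has the form $\sum_\pi c_\pi\delta^\pi$. The \emph{channel} $c_\pi$ is the entry in which each pair of $\pi$ has its own index value. Moreover,
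\begin{equation}\label{eq:wg}
\EE[W_{i_1j_1}\cdots W_{i_{2k}j_{2k}}]=C_W^k\sum_{\pi,\tau}\delta^\pi_i\,\delta^\tau_j\,\Wg[\pi,\tau],
\end{equation}
where $\Wg$ is the inverse of the matrix $(\sum_i\delta_i^\pi\delta_i^\tau)_{\pi,\tau}$. That matrix has $n^k$ on the diagonal and lower powers of $n$ elsewhere, so $n^k\Wg=\mathbb{I}+O(1/n)$ is a power series in $1/n$.

\emph{Cumulants.} The joint cumulant is the sum over set partitions
\begin{equation}\label{eq:mobius}
\Ec[X_1,\dots,X_r]=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{\Lambda\in\mathcal P}\EE\prod_{i\in\Lambda}X_i .
\end{equation}
Suppose that the variables are arranged in groups, and that every moment in~\eqref{eq:mobius} which splits a group vanishes. Then the cumulant equals the cumulant of the products over the groups. We call this \emph{gluing}. For a list $\mathcal R$ of variables we also have the product rule~\cite{ls}
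\begin{equation}\label{eq:product}
\Ec[XX',\mathcal R]=\Ec[X,X',\mathcal R]+\sum_{\mathcal R=\mathcal R_1\sqcup\mathcal R_2}\Ec[X,\mathcal R_1]\,\Ec[X',\mathcal R_2].
\end{equation}

\emph{The exponential formula}~\cite{stanley}. If the weight of a labelled graph or set partition is multiplicative over its components, then the logarithm of the exponential generating function is the sum over connected objects.

\subsection{The NTK at finite width}

Consider a tree whose nodes $v$ carry a neural index $i_v$ and a sample index $\alpha_v$. Attach a parameter index $\nu_e$ to each edge $e$ and form the observable
\begin{equation}\label{eq:tree}
\sum_{(\nu_e)}\ \prod_e\lambda_{\nu_e}\prod_v\Big[\Big(\prod_{e\ni v}\frac{\partial}{\partial\theta_{\nu_e}}\Big)z^{(\ell)}_{i_v}(x_{\alpha_v})\Big].
\end{equation}
The five trees with at most three edges give the preactivation, the NTK, the dNTK, the dd$_{\rm I}$NTK (a star) and the dd$_{\rm II}$NTK (a path).

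Fix a finite set of \emph{colours}. For each colour $c$, draw a direction $\xi^c$ in parameter space with entries $\xi^c_\nu\sim\mathcal N(0,\lambda_\nu)$, independent of each other and of the weights. A \emph{label} $a=(\alpha,\Gamma_a)$ consists of a sample index and a set of colours; we write, for example, $\alpha^{\rr\gr}$ for $(\alpha,\{\rr,\gr\})$. Define
\[
Z^{(\ell)}_{ia}=\Big(\prod_{c\in\Gamma_a}\xi^c\cdot\partial_\theta\Big)z_i^{(\ell)}(x_\alpha).
\]
This is an $n\times d$ matrix with rows $Z_i$, and the number $d$ of labels does not depend on $n$. By the symmetry $\xi^c\to-\xi^c$, a moment or cumulant vanishes if some colour occurs in it an odd number of times. We call this \emph{colour parity}.

\begin{lemma}\label{lem:colour}
Take any collection of observables~\eqref{eq:tree} and give all their edges different colours. Label each node $v$ by $a_v=(\alpha_v,\{\text{colours at }v\})$. Then the joint cumulant of the observables equals the joint cumulant of the entries $Z^{(\ell)}_{i_va_v}$.
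\end{lemma}
\begin{proof}
Averaging the product $\prod_vZ_{i_va_v}$ for one tree over the $\xi^c$ gives~\eqref{eq:tree}. Different trees use independent directions, so these products and the observables have the same moments in~\eqref{eq:mobius}. A moment that splits a tree contains some colour exactly once and vanishes. Now glue.
\end{proof}

From now on $Z$ belongs to layer $\ell$ and a superscript $+$ denotes layer $\ell+1$. By the chain rule, the derivative of $\sigma(z_j(x_\alpha))$ along the colours of $a$ is $s_a(Z_j)$, where
\begin{equation}\label{eq:faa}
s_a(y)=\sum_{\mathcal Q\text{ partition of }\Gamma_a}\sigma^{(|\mathcal Q|)}(y_\alpha)\prod_{\Gamma\in\mathcal Q}y_{(\alpha,\Gamma)} .
\end{equation}
For $\ell=0$, read $s_a(Z_j)$ as the $j$th entry of $x_\alpha$ if $\Gamma_a=\emptyset$, and as $0$ otherwise. The Leibniz rule gives $Z^+=Y+\Xi$ with
\begin{equation}\label{eq:forward}
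Y_{ia}=\sum_jW_{ij}\,s_a(Z_j),\qquad
\Xi_{ia}=\sum_{c\in\Gamma_a}\Big(\sum_j\xi^c_{ij}\,s_{a\setminus c}(Z_j)+\mathbf 1_{\Gamma_a=\{c\}}\,\xi^c_i\Big).
\end{equation}
Here $\xi^c_{ij}$ and $\xi^c_i$ are the weight and bias components of $\xi^c$ in layer $\ell+1$. For a pair of labels $p=(a,b)$, define the tame functions
\begin{equation}\label{eq:cubic}
\mu_p=C_Ws_as_b,\qquad
\omega_p=\lambda_W\!\!\sum_{c\in\Gamma_a\cap\Gamma_b}\!\!s_{a\setminus c}\,s_{b\setminus c}+\lambda_b\mathbf 1_{\Gamma_a=\Gamma_b,\,|\Gamma_a|=1},\qquad
\Omega_p=\mu_p+\omega_p .
\end{equation}
Write $\bar f=\frac1n\sum_jf(Z_j)$, and $Y_i^p=Y_{ia}Y_{ib}$ for any matrix $Y$. Given $Z$ and $W$, the rows of $\Xi$ are independent centred Gaussians with covariance $\bar\omega$. Given $Z$, the law of $Y$ is invariant under left multiplication by $\mathrm O(n)$, and orthogonality gives
\begin{equation}\label{eq:conserve}
\sum_iY_i^p=n\,\bar\mu_p .
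\end{equation}

In particular, every $Z^{(\ell)}$ is $\mathrm O(n)$-invariant and has finite moments. Its cumulants are therefore determined by their channels. Since the sign of a single row can be flipped, gluing shows that the channels are the numbers
\begin{equation}\label{eq:tensors}
n^{1-k}\,V_{2k}(p_1|\cdots|p_k):=\Ec[Z_1^{p_1},\dots,Z_k^{p_k}].
\end{equation}
We write $K=V_2$. This matrix contains the mean NNGP kernel $K_{\alpha\beta}$ and the mean NTK $\Theta_{\alpha\beta}=K(\alpha^\rr,\beta^\rr)$. By Lemma~\ref{lem:colour}, the rank-four tensors of~\cite{gg} are components of $V_4$:
\begin{equation}\label{eq:table}
\begin{aligned}
V_{1234}&=V_4(1,2\,|\,3,4), & P_{1234}&=V_4(1^{\rr\gr},4\,|\,2^\rr,3^\gr),\\
D_{1234}&=V_4(1,2\,|\,3^\rr,4^\rr), & Q_{1234}&=V_4(1^{\rr\gr},3^\rr\,|\,2^\gr,4),\\
F_{1324}&=V_4(1,3^\rr\,|\,2,4^\rr), & R_{1234}&=V_4(1^{\rr\gr\bb},2^\bb\,|\,3^\gr,4^\rr),\\
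A_{1234}&=V_4(1^\rr,2^\rr\,|\,3^\gr,4^\gr), & S_{1234}&=V_4(1^{\bb\gr},2^{\bb\rr}\,|\,3^\gr,4^\rr),\\
B_{1324}&=V_4(1^\rr,3^\gr\,|\,2^\rr,4^\gr),\qquad & T_{1342}&=V_4(1^{\bb\gr},3^\gr\,|\,2^{\bb\rr},4^\rr),\\
&& U_{1423}&=V_4(1^{\bb\gr},4^\rr\,|\,2^{\bb\rr},3^\gr).
\end{aligned}
\end{equation}
Their higher-order generalizations are components of $V_{2k}$ in the same way.

\section{Feynman diagrams}

We first write the rules of~\cite{gg} as formulas, keeping their numbering. We then evaluate them at first order and prove that they are correct at all orders.

\subsection{Feynman rules}

The first group of rules expresses $V^+_{2k}(p_1|\cdots|p_k)$ through expectations in layer $\ell$.
\begin{enumerate}
\item The external lines are the $2k$ labels in the reference pairing $p_1,\dots,p_k$.
\item Two external lines $p$ meet in a charged cubic vertex $\mu_p(Z_j)$ or in an uncharged one $\omega_p(Z_j)$. The index $j$ is summed.
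\item The vertices are distributed in all ways over square propagators, each of which is a full expectation $\EE$.
\item Within a square propagator the charged lines are re-paired in all ways $\tau$, with weight $\Wg$. Each uncharged vertex has weight $1/n$.
\item A diagram with $s$ square propagators is multiplied by $(-1)^{s-1}(s-1)!$.
\end{enumerate}
With $\pi_C=\{p_i:i\in C\}$, and $\mathcal P$ running over the partitions of $\{1,\dots,k\}$, these rules say that
\begin{equation}\label{eq:rules15}
n^{1-k}V^+_{2k}=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{\Lambda\in\mathcal P}\ \sum_{C\subseteq\Lambda}\sum_\tau n^{|C|}\Wg[\pi_C,\tau]\ \EE\Big[\prod_{q\in\tau}\bar\mu_q\prod_{i\in\Lambda\setminus C}\bar\omega_{p_i}\Big].
\end{equation}
Sort the neural sums by which indices coincide. Since the rows are exchangeable, each expectation in~\eqref{eq:rules15} becomes a convex combination of finitely many terms $\EE[f_1(Z_1)\cdots f_m(Z_m)]$, where $f_i$ is the product of the cubic vertices sharing the $i$th index. The second group of rules expands these terms.
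\begin{enumerate}[resume]
\item Each neural index carries a bare propagator $\av{f_i}$, the centred Gaussian expectation with covariance $K$. A pair of internal lines $(a,b)$ ending on it acts as $\nabla_{ab}\av f=\frac12\av{\partial_a\partial_bf}$.
\item A quartic vertex $n^{-1}V_4$ emits two pairs of internal lines.
\item A higher vertex $n^{1-k}V_{2k}$ emits $k$ pairs.
\item One sums over all diagrams, connected or not, with their symmetry factors.
\end{enumerate}
Extending $\nabla$ to products by the Leibniz rule, these rules say that
\begin{equation}\label{eq:rules69}
\EE\prod_{i=1}^mf_i(Z_i)\simeq e^{\mathcal V}\prod_{i=1}^m\av{f_i},\qquad
\mathcal V=\sum_{k\ge2}\frac{n^{1-k}}{k!}\sum_{p_1,\dots,p_k}V_{2k}(p_1|\cdots|p_k)\,\nabla_{p_1}\cdots\nabla_{p_k}.
\end{equation}
The sums run over ordered pairs. The symbol $\simeq$ means that, for every $N$, keeping the finitely many terms whose explicit factor is $n^{-w}$ with $w<N$ leaves an error $O(n^{-N})$.

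To recover the pictures of~\cite{gg}, insert~\eqref{eq:faa} into~\eqref{eq:cubic}. Draw each monomial as a separate vertex and each coloured factor $y_{(\alpha,\Gamma)}$ as a dashed line. (The list printed in~\cite{gg} is partial: for instance, no vertex there joins a triple line to a preactivation. Formula~\eqref{eq:cubic} supplies all of them.) Their selection rules (a), (c) and (d) are built into~\eqref{eq:rules69}. A derivative in a coloured variable removes a matching factor or gives zero, which is (b) and (e). The remaining coloured factors are Wick contracted, which gives (f) and the vertices drawn with an explicit $\Theta$. The selection rule for square propagators is colour parity.

The next statement contains Theorems~4.1 and~4.2 of~\cite{gg}. Its error term is justified by Theorem~\ref{thm:main}, whose proof does not use it. Write $\av{f;g}=\av{fg}-\av f\av g$ and $J_p^{q}=\nabla_{q}\av{\Omega_p}$.

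\begin{theorem}\label{thm:first}
For $p=(a,b)$ and $q=(a',b')$, the rules give
\begin{equation}\label{eq:master}
V_4^+(p|q)=\av{\Omega_p;\Omega_q}+\sum_{p',q'}J_p^{p'}J_q^{q'}\,V_4(p'|q')-\av{\mu_{aa'}}\av{\mu_{bb'}}-\av{\mu_{ab'}}\av{\mu_{ba'}}+O(1/n).
\end{equation}
The first two terms are the recursion for Gaussian weights. Of the other two, both are present for $V$, one for $F$ and for $B$, and neither for $D,A,P,Q,R,S,T,U$.
\end{theorem}
\begin{proof}
For one pair $\Wg=1/n$. For two pairs, inverting a $3\times3$ matrix gives $n^{-2}+O(n^{-4})$ on the diagonal and $-n^{-3}+O(n^{-4})$ off it. Hence~\eqref{eq:rules15} reads
\[
V_4^+(p|q)=n\Cov(\bar\Omega_p,\bar\Omega_q)-\EE[\bar\mu_{aa'}\bar\mu_{bb'}+\bar\mu_{ab'}\bar\mu_{ba'}]+O(1/n).
\]
The first term is $\Cov(\Omega_p(Z_1),\Omega_q(Z_1))+(n-1)\Cov(\Omega_p(Z_1),\Omega_q(Z_2))$, so~\eqref{eq:rules69} gives~\eqref{eq:master}. For Gaussian weights, Wick's theorem replaces $n^k\Wg$ by $\mathbb I$, which removes the two subtracted terms.

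By colour parity, $\av{\mu_{ab}}=0$ unless $\Gamma_a=\Gamma_b$. A subtracted term therefore requires matching the two colour sets of $p$ with those of $q$. The list~\eqref{eq:table} allows two such matchings for $V$, one for $F$ and $B$, and none otherwise.
\end{proof}

The eleven components are written out in Appendix~\ref{app:explicit}. We now turn to the main result, which is Theorem~4.3 of~\cite{gg}.

\begin{theorem}[Completeness]\label{thm:main}
In every layer, and for all $k,N\ge1$:
\begin{enumerate}[label=(\roman*)]
\item $V_{2k}=O(1)$.
\item Rules 1--5, that is~\eqref{eq:rules15}, are exact.
\item Rules 6--9, that is~\eqref{eq:rules69}, hold for all tame $f_i$. Truncated at order $N$ and inserted into~\eqref{eq:rules15}, they give $n^{1-k}V_{2k}^+$ up to $O(n^{-N})$.
\item If the external lines come from trees with at most $e$ edges, then every contributing vertex is a channel of a joint cumulant of such trees, and the bare propagators involve only $K_{\alpha\beta}$ and $\Theta_{\alpha\beta}$.
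\end{enumerate}
\end{theorem}

With $e=3$ and Lemma~\ref{lem:colour}, this says that the rules form a closed recursion for all joint cumulants of the preactivations, NTK, dNTK and ddNTKs, valid to any order in $1/n$. The initial values are given by~\eqref{eq:rules15} at $\ell=0$, where $\bar\mu$ and $\bar\omega$ are deterministic.

\subsection{Proof of completeness}

One lemma takes us through the nonlinearity and one through the weights.

\begin{lemma}\label{lem:nonlin}
Let $Z$ be $\mathrm O(n)$-invariant with finite moments, and suppose that $V_{2k}=O(1)$ for all $k\ge1$. Then, for tame functions $f_i$,
\begin{enumerate}[label=(\alph*)]
\item the expansion~\eqref{eq:rules69} holds;
\item for any set $I$ of rows, every joint cumulant of the sums $\sum_{j\in I}f_i(Z_j)$ is $O(n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The cumulants of the entries of $Z$ are $O(1)$, and hence so are their moments.

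\emph{Step 1: a spare neuron.} Differentiating a rotation of rows $i\neq j$ gives
\[
\EE\sum_b(Z_{jb}\partial_{ib}-Z_{ib}\partial_{jb})\Phi=0
\]
for tame $\Phi(Z)$. Taking $\Phi=Z_{ja}\Psi$, where $\Psi$ does not depend on row $j$, we get
\begin{equation}\label{eq:spare}
\EE[Z_{ia}\Psi]=\sum_b\EE[Z_{ja}Z_{jb}\,\partial_{ib}\Psi].
\end{equation}
This is Gaussian integration by parts, with the spare row $j$ supplying the covariance.

\emph{Step 2: Taylor expansion.} Let $G_1,\dots,G_m$ be independent $\mathcal N(0,K)$ vectors, independent of $Z$. Put $f(y_1,\dots,y_m)=\prod_if_i(y_i)$ and
\[
Z(t)=\big(\sqrt t\,Z_i+\sqrt{1-t}\,G_i\big)_{i\le m},\qquad\phi(t)=\EE f(Z(t)),\qquad 0\le t\le1 .
\]
Let $\Delta_j^p=Z_j^p-K_p$, $\mathcal D_{ab}=\frac12\sum_{i\le m}\partial_{ia}\partial_{ib}$ and $\Delta_j\cdot\mathcal D=\sum_p\Delta_j^p\mathcal D_p$. Let $j>m$, and let $H$ be a polynomial in the rows other than $1,\dots,m,j$. Applying~\eqref{eq:spare} to $Z_i$ and Gaussian integration by parts to $G_i$ gives
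\[
\frac{d}{dt}\EE[Hf(Z(t))]=\frac12\sum_{i,a}\EE\Big[H\Big(\frac{Z_{ia}}{\sqrt t}-\frac{G_{ia}}{\sqrt{1-t}}\Big)\partial_{ia}f(Z(t))\Big]=\EE\big[H\,(\Delta_j\cdot\mathcal Df)(Z(t))\big].
\]
The right side is continuous on $[0,1]$. Iterating with a new spare row each time, we obtain, for any distinct $j_1,\dots,j_r>m$,
\begin{equation}\label{eq:derivs}
\phi^{(r)}(t)=\EE\big[\big((\Delta_{j_1}\cdot\mathcal D)\cdots(\Delta_{j_r}\cdot\mathcal D)f\big)(Z(t))\big].
\end{equation}
At $t=0$ the expectation factorizes and $\mathcal D$ acts as $\nabla$ on $\prod_i\av{f_i}$. The $\Delta_j$ are centred, and by~\eqref{eq:tensors} any $k\ge2$ of them have joint cumulant $n^{1-k}V_{2k}$. By the exponential formula, $\phi^{(r)}(0)/r!$ is therefore exactly the part of~\eqref{eq:rules69} of degree $r$ in $\nabla$. Its explicit factors are at most $n^{-r/2}$, because $k-1\ge k/2$. Taylor's theorem thus reduces (a) to
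\begin{equation}\label{eq:remainder}
\sup_{0\le t\le1}|\phi^{(2N)}(t)|=O(n^{-N})\qquad\text{for all large }N .
\end{equation}
For polynomial $f_i$ the left side vanishes when $N$ is large. So (a) holds for polynomials.

\emph{Step 3: (a) implies (b),} both within the polynomials and within the tame functions. Let $u_i$ be formal variables and $h=\log\av{e^{u\cdot f}}$, where $u\cdot f=\sum_iu_if_i$. Applying (a) to each coefficient in $u$ gives
\[
\EE\prod_{j\in I}e^{u\cdot f(Z_j)}\simeq e^{\mathcal V}\av{e^{u\cdot f}}^{|I|}=e^{\mathcal V}e^{|I|h}.
\]
Indeed, a coefficient is a finite combination of expectations covered by (a), with weights polynomial in $|I|\le n$. So the error can be made smaller than any power of $n$, and this remains true after taking the formal logarithm.

Expand both exponentials on the right. The Leibniz rule produces a sum over graphs. There is a white node for each factor $|I|h$, a black node for each factor $n^{1-k}V_{2k}$, and an edge for each $\nabla$, joining its black node to the white node on which it acts. Since $h$ has no constant term, a given coefficient has boundedly many white nodes, and hence finitely many graphs above any given order in $n$.

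A graph with $v$ nodes and $e$ edges has weight $O(n^{v-e})$. The logarithm is the sum over connected graphs, for which $e\ge v-1$. Its coefficients are therefore $O(n)$, which is (b).

\emph{Step 4: the remainder.} Choose disjoint sets $I_1,\dots,I_{2N}$ of $\lfloor n/4N\rfloor$ rows each, avoiding $1,\dots,m$. By Steps 2 and 3 for polynomials, the centred sums $\sum_{j\in I_r}\Delta_j^p$ have cumulants $O(n)$, so their moments of order $2s$ are $O(n^s)$. The average of $\Delta_j$ over $I_r$ is thus $O(n^{-1/2})$ in every $L^{2s}$. Now average~\eqref{eq:derivs} over $j_1\in I_1,\dots,j_{2N}\in I_{2N}$. H\"older's inequality gives~\eqref{eq:remainder} for tame $f_i$. This proves (a), and Step 3 gives (b).
\end{proof}

For the weights, note that the products $(Z_i^+)^{p_i}$ in different rows are independent given $Z$ and $W$, with means $Y_i^{p_i}+\bar\omega_{p_i}$. Hence, by~\eqref{eq:mobius},
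\begin{equation}\label{eq:next}
n^{1-k}V^+_{2k}(p_1|\cdots|p_k)=\Ec\big[Y_1^{p_1}+\bar\omega_{p_1},\dots,Y_k^{p_k}+\bar\omega_{p_k}\big].
\end{equation}

\begin{lemma}\label{lem:weights}
Suppose that, for all $r\ge1$, every joint cumulant of $r$ entries of $\bar\mu$ and $\bar\omega$ is $O(n^{1-r})$. Then $V^+_{2k}=O(1)$ for all $k\ge1$.
\end{lemma}
\begin{proof}
By~\eqref{eq:next}, multilinearity and gluing, it suffices to prove the following claim:
\begin{center}
a joint cumulant of $2k$ entries of $Y$ and $r$ entries of $\bar\mu,\bar\omega$ is $O(n^{1-k-r})$.
\end{center}
We use induction on $k$, for all $r$ at once. The case $k=0$ is the hypothesis.

Fix the $2k$ labels and the $r$ entries. As a function of the row indices, the cumulant is an invariant tensor. Let $\gamma$ be a channel of largest modulus, and place its pairs in rows $1,\dots,k$. Then $\gamma=\Ec[Y_{ka},Y_{kb},\mathcal R]$, where $\mathcal R$ lists the other arguments. By~\eqref{eq:conserve} and~\eqref{eq:product},
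\[
n\,\Ec[\bar\mu_{ab},\mathcal R]=\sum_{i=1}^n\Big(\Ec[Y_{ia},Y_{ib},\mathcal R]+\sum_{\mathcal R=\mathcal R_1\sqcup\mathcal R_2}\Ec[Y_{ia},\mathcal R_1]\,\Ec[Y_{ib},\mathcal R_2]\Big).
\]
The left side is $O(n^{2-k-r})$ by induction. For $i\ge k$ the first term on the right equals $\gamma$, and the products vanish because row $i$ occurs once in each factor. For each of the $k-1$ other rows, the first term is a sum of three channels. The factors of a nonzero product contain $2k_1,2k_2\ge2$ entries of $Y$ with $k_1+k_2=k$, so the product is $O(n^{2-k-r})$ by induction. Altogether
\[
(n-k+1)|\gamma|\le3(k-1)|\gamma|+O(n^{2-k-r}),
\]
which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) At $\ell=0$ the entries of $\bar\mu,\bar\omega$ are bounded constants, so Lemma~\ref{lem:weights} gives (i) in the first layer. If (i) holds in layer $\ell$, then Lemma~\ref{lem:nonlin}(b), with $I$ the set of all rows, gives the hypothesis of Lemma~\ref{lem:weights}. Hence (i) holds in layer $\ell+1$.

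(ii) Expand~\eqref{eq:next} by~\eqref{eq:mobius} and multiply out each product, letting $C$ be the set of factors in which $Y_i^{p_i}$ is chosen. Average over $W$ with~\eqref{eq:wg}. Since the rows are distinct, only $\pi=\pi_C$ contributes, and the result is~\eqref{eq:rules15}.

(iii) The expansion is Lemma~\ref{lem:nonlin}(a). All weights and expectations in~\eqref{eq:rules15} are $O(1)$, so the error remains $O(n^{-N})$.

(iv) By~\eqref{eq:cubic}, an uncharged vertex deletes a colour from both of its lines. By~\eqref{eq:faa}, a monomial of $s_a$ distributes the colours of $a$ over several factors. So the coloured factors in any term are the nodes of a forest, obtained from the external trees by deleting edges and splitting nodes. Each such factor is either passed to a vertex by a derivative or Wick contracted. By colour parity, each vertex and each contraction takes whole components of this forest, and these have at most $e$ edges. A contraction takes a single edge and gives $\Theta_{\alpha\beta}$. All other lines are uncoloured and are preactivations, with covariance $K_{\alpha\beta}$.
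\end{proof}

\section{Applications}

\subsection{Criticality at finite width}

Suppose that $x_\alpha\cdot x_\beta/n$ does not depend on $n$. The operator $\nabla$ differentiates a Gaussian expectation with respect to its covariance. We may therefore take the bare propagators at the infinite-width value $K_\infty$ and treat $K-K_\infty$ as a further vertex with one pair of lines. Theorem~\ref{thm:main} and induction on $\ell$ then give asymptotic series
\[
n^{1-k}V_{2k}^{(\ell)}\simeq\sum_{w\ge k-1}v^{(\ell)}_{k,w}\,n^{-w}
\]
with coefficients independent of $n$.

We use criticality in the sense of absence of exponential growth. The infinite-width NNGP and NTK are \emph{critical} if the two kernels, the learning rates, and the linearized evolution of the kernels from any earlier layer to layer $\ell$ are all bounded by a polynomial in $\ell$. Theorem~5.1 of~\cite{gg} then takes the following form.

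\begin{theorem}\label{thm:crit}
If the infinite-width NNGP and NTK are critical, then each coefficient $v^{(\ell)}_{k,w}$ of each joint cumulant of preactivations and NTKs is bounded by a polynomial in $\ell$.
\end{theorem}
\begin{proof}
Only labels with at most one colour occur. In~\eqref{eq:rules15}, coinciding neural indices and the deviation of $n^{|C|}\Wg$ from $\mathbb I$ both cost an explicit factor $1/n$. Up to such terms, the right side is $\Ec[\Omega_{p_1}(Z_1),\dots,\Omega_{p_k}(Z_k)]$, the sum of connected diagrams with $k$ bare propagators.

Let $w\ge1$. At order $n^{-w}$, a coefficient $v_{k',w}$ can occur only as the sole vertex of such a diagram, and connectedness forces $k'\ge k$. With $J$ evaluated at $K_\infty$, it follows that
\[
v^+_{k,w}=J^{\otimes k}v_{k,w}+\text{source}.
\]
The source is a fixed polynomial in the learning rates, in Gaussian expectations of tame functions, and in the $v_{k',w'}$ with $w'<w$, or with $w'=w$ and $k<k'\le w+1$. By induction upwards in $w$ and downwards in $k$, the source is polynomially bounded. It therefore suffices to bound products of consecutive $J$'s.

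By colour parity, $J$ splits into three kinds of blocks. On the pairs $(\alpha,\beta)$ and $(\alpha^\rr,\beta^\rr)$ it is the linearized evolution of the NNGP and NTK. On $(\alpha^\rr,\beta^\gr)$ it multiplies by $\chi_{\alpha\beta}=C_W\av{\sigma'_\alpha\sigma'_\beta}$, as it does for a perturbation of the NTK alone. On the components $X_\alpha$ indexed by $(\alpha,\beta^\rr)$, for fixed $\beta$, it acts by
\[
X^+_\alpha=\chi_{\alpha\beta}X_\alpha+C_W\av{\sigma_\alpha\sigma''_\beta}X_\beta .
\]
This is the evolution of the NNGP perturbation $Xe_\beta^\top+e_\beta X^\top$, where $e_\beta$ is a coordinate vector. All three products are polynomially bounded by hypothesis.
\end{proof}

\appendix

\section{Explicit recursion relations}\label{app:explicit}

This appendix lists the components of~\eqref{eq:master}. Write $\sigma_\alpha=\sigma(y_\alpha)$ and
\[
\chi_{\alpha\beta}=C_W\av{\sigma'_\alpha\sigma'_\beta},\qquad
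\rho^{uv}_{\alpha\beta}=\lambda_W\sigma^{(u)}_\alpha\sigma^{(v)}_\beta+C_W\Theta_{\alpha\beta}\,\sigma^{(u+1)}_\alpha\sigma^{(v+1)}_\beta .
\]
Insert~\eqref{eq:faa}, \eqref{eq:cubic} and~\eqref{eq:table}, and Wick contract the coloured factors. With Greek indices summed and errors $O(1/n)$ omitted,
\begin{align*}
V^+_{1234}&=\av{\mu_{12};\mu_{34}}-\av{\mu_{13}}\av{\mu_{24}}-\av{\mu_{14}}\av{\mu_{23}}+\nabla_{\alpha\beta}\av{\mu_{12}}\,\nabla_{\gamma\delta}\av{\mu_{34}}\,V_{\alpha\beta\gamma\delta},\\
D^+_{1234}&=\av{\mu_{12};\rho^{00}_{34}}+\nabla_{\alpha\beta}\av{\mu_{12}}\big(\nabla_{\gamma\delta}\av{\rho^{00}_{34}}\,V_{\alpha\beta\gamma\delta}+\chi_{34}D_{\alpha\beta34}\big),\\
F^+_{1324}&=C_W^2\Theta_{34}\av{\sigma_1\sigma_2;\sigma'_3\sigma'_4}+C_W^2\av{\partial_\alpha(\sigma_1\sigma'_3)}\av{\partial_\beta(\sigma_2\sigma'_4)}F_{\alpha3\beta4},\\
A^+_{1234}&=\av{\rho^{00}_{12};\rho^{00}_{34}}+\nabla_{\alpha\beta}\av{\rho^{00}_{12}}\big(\nabla_{\gamma\delta}\av{\rho^{00}_{34}}\,V_{\alpha\beta\gamma\delta}+\chi_{34}D_{\alpha\beta34}\big)\\
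&\quad+\chi_{12}\big(\nabla_{\gamma\delta}\av{\rho^{00}_{34}}\,D_{\gamma\delta12}+\chi_{34}A_{1234}\big),\\
B^+_{1324}&=C_W^2\Theta_{12}\Theta_{34}\av{\sigma'_1\sigma'_2;\sigma'_3\sigma'_4}+\chi_{13}\chi_{24}B_{1324},\\
P^+_{1234}&=C_W^2\Theta_{12}\Theta_{13}\av{\sigma''_1\sigma'_2\sigma'_3\sigma_4}+C_W\chi_{23}\big(\av{\partial_\alpha(\sigma'_1\sigma_4)}P_{123\alpha}+\av{\sigma''_1\sigma_4}B_{1123}\big),\\
Q^+_{1234}&=C_W\Theta_{12}\av{\rho^{10}_{13}\sigma'_2\sigma_4}+C_W\av{\partial_\beta(\sigma'_2\sigma_4)}\big(\chi_{13}Q_{123\beta}+\av{\partial_\alpha\rho^{10}_{13}}F_{\alpha1\beta2}\big),\\
R^+_{1234}&=C_W\Theta_{13}\Theta_{14}\av{\rho^{20}_{12}\sigma'_3\sigma'_4}+\chi_{34}\big(\chi_{12}R_{1234}+\av{\partial_\alpha\rho^{10}_{12}}P_{134\alpha}+\av{\rho^{20}_{12}}B_{1134}\big),\\
S^+_{1234}&=C_W\Theta_{13}\Theta_{24}\av{\rho^{11}_{12}\sigma'_3\sigma'_4}+\chi_{34}\big(\chi_{12}S_{1234}+\av{\rho^{11}_{12}}B_{1234}\big),\\
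T^+_{1342}&=\Theta_{12}\av{\rho^{10}_{13}\rho^{10}_{24}}+\chi_{13}\big(\chi_{24}T_{1342}+\av{\partial_\beta\rho^{10}_{24}}Q_{123\beta}\big)\\
&\quad+\av{\partial_\alpha\rho^{10}_{13}}\big(\chi_{24}Q_{214\alpha}+\av{\partial_\beta\rho^{10}_{24}}F_{\alpha1\beta2}\big),\\
U^+_{1423}&=C_W^2\Theta_{12}\Theta_{13}\Theta_{24}\av{\sigma''_1\sigma''_2\sigma'_3\sigma'_4}+\chi_{14}\chi_{23}U_{1423}.
\end{align*}
Each $\nabla$ acts only on the bracket that follows it. These formulas agree with those printed in~\cite{gg}, with two exceptions.
\begin{itemize}
\item The last term of their multi-input recursion for $D$ lacks the factor $\frac12$ contained in $\nabla$. Their single-input version has it.
\item Their single-input recursion for $Q$ abbreviates two terms as $(\lambda_W/C_W)F^{(\ell+1)}$. This is correct only if $F^{(\ell+1)}$ is computed from layer $\ell$ without the orthogonal subtraction. For example, a linear network has $F^{(2)}=0$ but $Q^{(2)}=\lambda_WC_W\Theta^{(1)}K^{(1)}$.
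\end{itemize}
Neither point affects the statements of their theorems.

\section{Non-smooth activations}\label{app:rough}

Suppose only that the functions $\sigma,\sigma',\dots$ occurring in~\eqref{eq:faa} are measurable and polynomially bounded, as for the NTK of a ReLU network, and define $Z$ by~\eqref{eq:forward}. Assume that the matrices $(K^{(\ell)}_{\alpha\beta})$ have inverses bounded uniformly in $n$, and read derivatives inside $\av\cdot$ weakly. Then Theorems~\ref{thm:first} and~\ref{thm:main} still hold.

The functions $f_i$ are now polynomials in the coloured variables, whose coefficients are measurable, polynomially bounded functions of the uncoloured ones. This class is closed under products, so only Lemma~\ref{lem:nonlin}(a) needs a new argument. Let $f_\varepsilon$ be the convolution of $f$, in the uncoloured variables, with a smooth bump of radius $\varepsilon=n^{-N}$. It is tame, so~\eqref{eq:derivs} applies to it.

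Let $I_0$ consist of the $n_0\ge n/2$ rows outside $I_1,\dots,I_{2N}$. Condition on the rows outside $I_0$ and on $n_0^{-1}\sum_{j\in I_0}Z_jZ_j^\top=LL^\top$, where $L$ is lower triangular and the uncoloured labels come first. By the moment bound in Step 4, $L$ and the inverse of its uncoloured block are bounded outside an event whose probability decays faster than every power of $n$. That event is negligible, since each derivative of $f_\varepsilon$ costs only a power of $n$.

By $\mathrm O(n_0)$-invariance, the rows $Z_1,\dots,Z_m$ are conditionally distributed as $Lu_1,\dots,Lu_m$, where $u/\sqrt{n_0}$ is an $m\times d$ corner of a Haar matrix. For $n_0\ge m+d$, the density of $u$ is proportional to $\det(\mathbb I-u^\top u/n_0)^{(n_0-m-d-1)/2}$ on $u^\top u<n_0\mathbb I$~\cite{eaton}. The determinant is at most $e^{-|u|^2/n_0}$, and the normalization converges by dominated convergence. So each fixed derivative of the density is $O(e^{-|u|^2/4})$.

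Let $\psi_t(\eta)$ be the conditional expectation of $f(Z(t)+\eta)$, where $\eta$ shifts the uncoloured variables. For $t\ge\frac12$, absorb $\eta$ by translating the uncoloured part of $u$. This moves $\eta$ into the density and, linearly, into the coloured variables, in which $f$ is polynomial. For $t\le\frac12$, absorb it by translating $G$. In both cases all derivatives of $\psi_t$ are $O(1)$ on $|\eta|\le1$, uniformly in $t$. The same holds with $f$ replaced by its derivatives in coloured variables.

Consequently each derivative of $f_\varepsilon$ has conditional expectation $O(1)$. The averages over $I_1,\dots,I_{2N}$ are fixed by the conditioning, so Step 4 gives~\eqref{eq:remainder} for $f_\varepsilon$. Finally, the bounds on $\psi_1$ and $\psi_0$ show that replacing $f_\varepsilon$ by $f$ changes both sides of the truncated expansion by $O(\varepsilon)=O(n^{-N})$.

\end{document}
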